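\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\allowdisplaybreaks

\begin{document}

\title{\bf Sharp cost of fast controls and critical follower weights for coupled fourth order parabolic equations in dimension $N\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the order of the worst-case cost of fast null controls for fourth order parabolic equations with bounded potentials and hinged boundary conditions, in a smooth bounded domain of dimension $N\ge2$. We also treat two coupled equations with one control, when the coupling stays away from zero with a fixed sign on part of the control region. The cost is at most $\exp(C(|\log T|/T)^{1/3})$. If the control region is not dense, the logarithm cannot be removed, even for arbitrarily small smooth real potentials. Next, we prove Stackelberg--Nash null controllability for large penalties and arbitrary follower regions, when the weight in the followers' costs is $\exp(\kappa(T-t)^{-1/3})$ with $\kappa$ large. We show that it can fail when $\kappa$ is small. Finally, for single polyharmonic equations of order $2m\ge6$ in the same setting, the worst-case exponent of $1/T$ is $2/(3m)$, rather than $1/(2m-1)$.
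\end{abstract}

\section{Introduction and main results}

Throughout, $N\ge2$, $\Omega\subset\R^N$ is a bounded connected open set with $C^\infty$ boundary, and $\omega,\omega_1,\omega_2$ are nonempty open subsets of $\Omega$. For $T>0$ we write $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The indicator of a set $E$ is $\chi_E$, and $\|\cdot\|$ is the $L^2(\Omega)$ norm of a function of $x$.

We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_{1,t}+\Delta^2y_1+a_{11}y_1+a_{12}y_2=g\chi_\omega+h_1\chi_{\omega_1}+h_2\chi_{\omega_2}&\mbox{in }Q,\\[1mm]
y_{2,t}+\Delta^2y_2+a_{21}y_1+a_{22}y_2=0&\mbox{in }Q,\\[1mm]
y=\Delta y=0&\mbox{on }\Sigma,\\[1mm]
y(\cdot,0)=y^0\in L^2(\Omega)^2,
\end{array}\right.
\end{equation}
with state $y=(y_1,y_2)$, leader $g\in L^2(\omega\times(0,T))$ and followers $h_1,h_2$. The matrix $a=(a_{jk}(x,t))$ is real, measurable and bounded. For the positive results we assume that, for some $M,a_0>0$ and some nonempty open set $\omega_0\subset\omega$,
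\begin{equation}\label{H}
|a|\le M\ \mbox{ in }Q,\qquad\mbox{and one of }\pm a_{21}\mbox{ is at least }a_0\mbox{ throughout }\omega_0\times(0,T).
\end{equation}
The leader minimizes $J(g)=\frac12\|g\|^2_{L^2(\omega\times(0,T))}$, and the followers minimize
\begin{equation}\label{Ji}
J_i(g;h_1,h_2)=\frac{\alpha_i}2\int_{O_{i,d}\times(0,T)}|y-y_d^i|^2dxdt+\frac{\mu_i}2\int_{\omega_i\times(0,T)}\rho^2|h_i|^2dxdt,\qquad i=1,2.
\end{equation}
Here $\alpha_i,\mu_i>0$, the sets $O_{i,d}\subset\Omega$ are open, and $y_d^i\in L^2(O_{i,d}\times(0,T))^2$ are the targets. The weight $\rho=\rho(t)$ is continuous on $(0,T)$, with $\inf\rho>0$.

\begin{definition}
A pair $(h_1,h_2)$ with $\rho h_i\in L^2(\omega_i\times(0,T))$ is a Nash equilibrium for $g$ if each $h_i$ minimizes $J_i$ when $g$ and the other follower are fixed. System \eqref{sys} is hierarchically null controllable if, for all $y^0$ and all targets, there are a leader $g$ and a Nash equilibrium for $g$ such that $y(\cdot,T)=0$.
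\end{definition}

Li and Zhang \cite{LZ} proved this property when $O_{1,d}=O_{2,d}$ meets $\omega$, \eqref{H} holds on the intersection, the $\mu_i$ are large, and $\rho=\exp(c/\sqrt{t(T-t)})$. Their weight is inherited from a Carleman estimate, and it forces the followers to switch off at time $T$. This raises two questions.

\noindent 1. How large must the leader be when $T$ is small?

\noindent 2. How fast must the followers really switch off?

For the first question, let $\cC(T,a)\in[0,\infty]$ be the least constant such that, with $h_1=h_2=0$, every $y^0$ is driven to zero at time $T$ by a control of norm at most $\cC(T,a)\|y^0\|$. This is also the limit of the leader's cost for zero targets and large penalties; see Remark \ref{rem}. Set
$$\ell(T)=\Big(\frac{|\log T|}{T}\Big)^{1/3},$$
and let $\mathcal A$ be the Fr\'echet space of real $C^\infty$ functions on $\overline\Omega\times[0,1]$. The following theorem is the principal result of the paper.

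\begin{theorem}\label{t1}
{\rm(i)} There are $C_*=C_*(\Omega,\omega_0)$ and $T_*=T_*(\Omega,\omega_0,M,a_0)>0$ such that \eqref{H} implies
\begin{equation}\label{up}
\cC(T,a)\le e^{C_*\ell(T)},\qquad 0<T\le T_*.
\end{equation}
{\rm(ii)} Let $\Omega\setminus\overline\omega\ne\emptyset$ and $a_{12}=0$, with $a_{21},a_{22}$ bounded. There is $c_*=c_*(\Omega,\omega)>0$ with the following property. For every nonempty open set $\mathcal U\subset\mathcal A$ and every sufficiently small $T$, some $a_{11}\in\mathcal U$ satisfies
\begin{equation}\label{low}
\cC(T,a)>e^{c_*\ell(T)}.
\end{equation}
Moreover, for each $a_{11}$ in a dense $G_\delta$ subset of $\mathcal A$, \eqref{low} holds along a sequence $T\to0$.

Both assertions also hold for the single equation $y_t+\Delta^2y+a_{11}y=g\chi_\omega$ with the same boundary conditions, where \eqref{H} is replaced by $|a_{11}|\le M$.
\end{theorem}

The answer to the second question contains no logarithm.

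\begin{theorem}\label{t2}
Let $T>0$.

{\rm(i)} There is $\kappa^*=\kappa^*(\Omega,\omega_0)$ such that the following holds. Assume \eqref{H} and $\rho(t)\ge c\exp(\kappa^*(T-t)^{-1/3})$ for some $c>0$. Let the sets $\omega_i,O_{i,d}$ be arbitrary and the $\mu_i$ sufficiently large. Then every leader has a unique Nash equilibrium, \eqref{sys} is hierarchically null controllable, and a unique leader minimizes $J$ subject to $y(\cdot,T)=0$.

{\rm(ii)} Let $a_{11}=a_{12}=0$ and $(\omega_1\cap O_{1,d})\setminus\overline\omega\ne\emptyset$. There is $\kappa_*>0$, depending only on this set, such that the following holds. If $\rho(t)\le C\exp(\kappa_*(T-t)^{-1/3})$ for some $C$, then \eqref{sys} is not hierarchically null controllable, whatever $\alpha_i,\mu_i>0$ are.
\end{theorem}

Order four is a borderline case: beyond it, potentials change the power of $T$. Let $\cC_m(T,a)$ be the cost for the single equation
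$$y_t+(-\Delta)^my+ay=g\chi_\omega\ \mbox{ in }Q,\qquad y=\Delta y=\dots=\Delta^{m-1}y=0\ \mbox{ on }\Sigma.$$

\begin{theorem}\label{t3}
Let $m\ge3$. There is $C=C(\Omega,\omega,m)$ such that $\cC_m(T,a)\le\exp(CT^{-2/(3m)})$ whenever $|a|\le M$ and $T\le T_*(\Omega,\omega,m,M)$. If $\Omega\setminus\overline\omega\neq\emptyset$, the conclusions of Theorem \ref{t1}{\rm(ii)} hold for $\cC_m$ with $c_*\ell(T)$ replaced by $T^{-\vartheta}$, for every $0<\vartheta<2/(3m)$. In that case, for all $a$ in a dense $G_\delta$ subset of $\mathcal A$,
$$\limsup_{T\to0}\frac{\log\log\cC_m(T,a)}{|\log T|}=\frac2{3m}>\frac1{2m-1}.$$
\end{theorem}

For the heat equation, the cost is $e^{C/T}$ for every bounded potential \cite{FI,FZ}. For the fourth order equation without potential, the spectral method of Lebeau and Robbiano \cite{LR}, in the quantitative form of Miller \cite{Mi}, gives $\exp(CT^{-1/3})$; see \cite{LRR} for clamped conditions. Escauriaza, Montaner and Zhang \cite[Remark 2]{EMZ} obtained $\exp(CT^{-1/(2m-1)})$ for Dirichlet problems of order $2m$ with analytic boundary and space-time analytic coefficients. For bounded time-dependent potentials and $N\ge2$, the best bound known to us is $\exp(CT^{-1/2})$. It follows from the Carleman estimate of Guerrero and Kassab \cite{GK}, whose time weight is also used in \cite{YL1,LZ}. By analogy with the heat equation, one would expect the true bound to be $\exp(CT^{-1/3})$. Theorem \ref{t1} lowers the exponent from $1/2$ to $1/3$, and shows that the expected bound is nevertheless false for generic smooth potentials. A different optimality question, the dependence of the cost on the size of a large potential, was studied by Duyckaerts, Zhang and Zuazua \cite{DZZ} using the complex-valued example of Meshkov \cite{Me}. Our potentials are real, scalar and can be small.

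Hierarchic control goes back to Lions \cite{Li}. Exact Stackelberg--Nash control was developed in \cite{AFS,AFGS} for second order equations and in \cite{YL2} for a single fourth order equation. Singular weights in the followers' costs were used for coupled heat equations in the corrigendum to \cite{HTP}. Theorem \ref{t2}(i) contains the theorem of \cite{LZ} and removes its conditions on the sets $O_{i,d}$. Part (ii) applies within the geometric setting of \cite{LZ}, for instance when $O_{1,d}=O_{2,d}=\Omega$ and $a_{21}=1$. We do not determine the optimal constants in the exponents.

The logarithm has a simple origin. Under a weight $e^{\tau\phi(x)+\beta t}$, the double characteristics of $\Delta^2$ split as soon as $\beta\ne0$. The usual gain $\tau^6$ in the Carleman estimate then becomes $\tau^3(\tau^3+|\beta|)$, and this is the rate at which the slope $\beta$ may vary in time. For observability the slope must pass from $\tau^4$ to $-\tau^4$, which takes a time of order
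$$\int_0^{\tau^4}\frac{d\beta}{\tau^3(\tau^3+\beta)}\approx\frac{\log\tau}{\tau^3}.$$
Conversely, we construct a solution that stays concentrated away from $\omega$ for this length of time. We use Gaussian packets of the kind that appear in H\"ormander's necessary conditions for Carleman estimates \cite[Chapter VIII]{Ho}. Turning a sum of approximate solutions into an exact solution with a potential is an idea from the theory of non-uniqueness; see \cite{AB,Me}. To obtain a real potential, we use a random superposition and an algebraic correction near its zeros.

The paper proceeds as follows. Section 2 reduces the control problems to observability. Section 3 contains the Carleman estimate, and Section 4 proves the positive parts of Theorems \ref{t1} and \ref{t2}. Their negative parts are proved in Sections 5 and 6. Section 7 treats higher orders.

\section{Nash equilibrium and reduction to observability}

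\subsection{Characterization of the equilibrium}

Put $H_i=L^2(\omega_i\times(0,T))$ and $k_i=\rho h_i\in H_i$. Let $\Lambda_ik_i\in L^2(Q)^2$ be the state produced by $h_i$ when $y^0$, $g$ and the other follower vanish. The operator $\Lambda_i$ is bounded. Since $J_i$ is a strictly convex quadratic function of $k_i$, the pair $k=(k_1,k_2)$ gives a Nash equilibrium if and only if
\begin{equation}\label{nash}
k_i=-\frac{\alpha_i}{\mu_i}\Lambda_i^*\big[\chi_{O_{i,d}}(y-y_d^i)\big],\qquad i=1,2,
\end{equation}
as in \cite{LZ}. The state $y$ is a bounded linear function of $(y^0,g,k)$. For large $\mu_i$, the right side of \eqref{nash} is therefore a contraction in $k$. Thus the equilibrium exists, is unique, and is a continuous affine function of $g$.

\subsection{Reduction of the controllability problem}

Let $\psi=(\psi_1,\psi_2)$ solve
\begin{equation}\label{adj}
-\psi_t+\Delta^2\psi+a^\top\psi=0\ \mbox{ in }Q,\qquad\psi=\Delta\psi=0\ \mbox{ on }\Sigma,\qquad\psi(T)\in L^2(\Omega)^2.
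\end{equation}
Integration by parts gives
\begin{equation}\label{dual}
(y(T),\psi(T))=(y^0,\psi(0))+\int_{\omega\times(0,T)}g\psi_1\,dxdt+\sum_{i=1}^2(k_i,\rho^{-1}\psi_1)_{H_i}.
\end{equation}
By the usual duality, $\cC(T,a)$ is the best constant in $\|\psi(0)\|\le\cC\|\psi_1\|_{L^2(\omega\times(0,T))}$.

\begin{proposition}\label{red}
Suppose that all solutions of \eqref{adj} satisfy
\begin{equation}\label{wobs}
\|\psi(0)\|+\|\rho^{-1}\psi_1\|_{L^2(Q)}\le C\|\psi_1\|_{L^2(\omega\times(0,T))}.
\end{equation}
Then the conclusions of Theorem \ref{t2}{\rm(i)} hold for large $\mu_1,\mu_2$.
\end{proposition}

\begin{proof}
By \eqref{wobs}, the linear form
$$\psi_1|_{\omega\times(0,T)}\mapsto-(y^0,\psi(0))-\sum_i(k_i,\rho^{-1}\psi_1)_{H_i}$$
is well defined and bounded. Its Riesz representative, in the closure of the space of these restrictions, is $g=\mathcal G_0y^0+\mathcal G_1k$. The operators $\mathcal G_0,\mathcal G_1$ are bounded, linear and independent of the $\mu_i$. By \eqref{dual}, this $g$ gives $y(T)=0$.

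Insert this expression for $g$ in \eqref{nash}. For large $\mu_i$ we again obtain a contraction in $k$. Its fixed point is the equilibrium for the corresponding $g$. Hence the leaders with $y(T)=0$ form a nonempty closed affine set, which has a unique element of least norm.
\end{proof}

\begin{remark}\label{rem}\rm
Assume \eqref{wobs}, take zero targets, and let $\mu=\min\mu_i\to\infty$. The leader constructed above is $\mathcal G_0y^0+O(\|y^0\|/\mu)$, and $\mathcal G_0y^0$ is the least null control without followers. Conversely, let $\bar g$ be the optimal leader and $\bar k$ its equilibrium. Then $\bar k=O(\|y^0\|/\mu)$, and $\bar g-\mathcal G_1\bar k$ is a null control without followers. So the supremum of the norm of $\bar g$ over $\|y^0\|\le1$ tends to $\cC(T,a)$.
\end{remark}

\section{Carleman estimate for the fourth order parabolic operator}

Let $A=-\Delta$ with domain $H^2(\Omega)\cap H_0^1(\Omega)$, and put
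$$P=\partial_t+\Delta^2,\qquad\cX(I)=H^1(I;L^2(\Omega))\cap L^2(I;D(A^2)).$$
Fix a ball $\omega'$ with closure in $\omega_0$. By \cite[Lemma 1.1]{FI}, there is $\eta\in C^4(\overline\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\partial\Omega$ and $\nabla\eta\ne0$ in $\overline\Omega\setminus\omega'$. For a weight $\phi$ we write
$$\|v\|_\tau=\|e^{\tau\phi}v\|,\qquad\|v\|_{\tau,\omega'}=\|e^{\tau\phi}v\|_{L^2(\omega')}.$$
We first prove the classical elliptic estimate in a form that is uniform in a complex parameter.

\begin{lemma}\label{ell}
Let $L_0\ge1$. There are $\phi\in C^4(\overline\Omega)$ and $D,C,\tau_0>0$, with $-D\le\phi\le0$, such that
\begin{equation}\label{e1}
\tau^3\|v\|_\tau^2\le C\|(A-\zeta)v\|_\tau^2+C\tau^3\|v\|_{\tau,\omega'}^2
\end{equation}
for all $\tau\ge\tau_0$, all complex-valued $v\in D(A)$, and all $\zeta\in\mathbb C$ with $\Re\zeta\le L_0|\Im\zeta|+\tau^2$. The last term can be omitted when $|\zeta|\ge C\tau^2$.
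\end{lemma}

\begin{proof}
Adding a constant to $\phi$ does not affect \eqref{e1}, so we work with $\phi=e^{\lambda\eta}\ge1$, where $\lambda,\tau\ge1$. Put $w=e^{\tau\phi}v$ and $F=e^{\tau\phi}(A-\zeta)v$. Then $F=Sw+Bw$, where
$$S=-\Delta-\tau^2|\nabla\phi|^2-\Re\zeta,\qquad B=2\tau\nabla\phi\cdot\nabla+\tau\Delta\phi-i\Im\zeta.$$
Let $E=\int_\Omega\phi|\nabla w|^2$. Multiplying the equation by $\phi\bar w$, we get $\zeta\int_\Omega\phi|w|^2=E+R$, with
$$|R|\le C\tau\lambda\int_\Omega\phi^2|w||\nabla w|+C\tau^2\lambda^2\int_\Omega\phi^3|w|^2+\int_\Omega\phi|w||F|.$$
The imaginary part gives $|\Im\zeta|\int\phi|w|^2\le|R|$. The real part then gives $E\le(L_0+1)|R|+\tau^2\int\phi|w|^2$. By Young's inequality,
\begin{equation}\label{e2}
|\zeta|\int_\Omega\phi|w|^2\le E+|R|\le C\tau^2\lambda^2\int_\Omega\phi^3|w|^2+C(\tau\lambda)^{-2}\|F\|^2.
\end{equation}
On the other hand, integration by parts yields
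\begin{align*}
\|F\|^2\ge2\Re(Sw,Bw)={}&4\tau\int_\Omega\phi''(\nabla w,\nabla\bar w)+4\tau^3\int_\Omega\phi''(\nabla\phi,\nabla\phi)|w|^2\\
&-\tau\int_\Omega(\Delta^2\phi)|w|^2-2\tau\int_{\partial\Omega}\partial_\nu\phi\,|\partial_\nu w|^2,
\end{align*}
in which $\zeta$ does not appear. Here $\partial_\nu\phi\le0$ and $\phi''=\lambda^2\phi\,\nabla\eta\otimes\nabla\eta+\lambda\phi\,\eta''$. The first term on the right is thus at least $-C\tau\lambda E$. Using \eqref{e2}, we obtain
$$\tau^3\int_\Omega\phi^3\big(4\lambda^4|\nabla\eta|^4-C\lambda^3\big)|w|^2\le C\|F\|^2+C_\lambda\tau\|w\|^2.$$
Fixing $\lambda$ large, and then taking $\tau$ large, gives \eqref{e1}. If $|\zeta|/\tau^2$ is large enough, \eqref{e2} alone gives $\tau^4\|w\|^2\le C\|F\|^2$.
\end{proof}

Until Section 7 we take $L_0=1$.

\begin{proposition}\label{car}
There are $\varepsilon_0\in(0,1)$ and $C>0$, depending only on $\Omega,\omega'$, with the following property. Let $\tau\ge\tau_0$, let $I$ be a compact interval, and let $G\in W^{2,\infty}(I)$ satisfy
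\begin{equation}\label{G}
|G'|\le\tau^4,\qquad|G''|\le\varepsilon_0\Gamma^2,\qquad\mbox{where }\Gamma=\tau^{3/2}(\tau^3+|G'|)^{1/2}.
\end{equation}
Then every $u\in\cX(I)$ that vanishes near the ends of $I$ satisfies
\begin{equation}\label{carl}
\int_I\Gamma^2e^{2G}\|u\|_\tau^2dt\le C\int_Ie^{2G}\Big(\|Pu\|_\tau^2+\tau^7\|u\|^2_{\tau,\omega'}+\tau^3\|\Delta u\|^2_{\tau,\omega'}\Big)dt.
\end{equation}
\end{proposition}

\begin{proof}
First let $G(t)=\beta t$ with $|\beta|\le\tau^4$. For $\xi\in\R$, put $z=i\xi-\beta$ and choose $\zeta$ with $\zeta^2=-z$. Since $(\Re\zeta)^2-(\Im\zeta)^2=\beta$, Lemma \ref{ell} applies to both $\pm\zeta$.

For $v\in D(A^2)$, the functions $v_\pm=(A\pm\zeta)v$ belong to $D(A)$, and
$$(A\mp\zeta)v_\pm=(A^2+z)v,\qquad|v_+|^2+|v_-|^2=2|Av|^2+2|z||v|^2.$$
We add the two estimates \eqref{e1}. Their local terms are needed only when $|z|\le C\tau^4$, so
$$\tau^3\|Av\|_\tau^2+\tau^3|z|\|v\|_\tau^2\le C\Big(\|(A^2+z)v\|_\tau^2+\tau^7\|v\|_{\tau,\omega'}^2+\tau^3\|Av\|_{\tau,\omega'}^2\Big).$$
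By \eqref{e1} with $\zeta=0$, we may add $\tau^6\|v\|_\tau^2$ to the left side. Apply the result to the Fourier transform in time of $e^{\beta t}u$. As $|z|\ge|\beta|$, Plancherel's theorem proves \eqref{carl} for affine $G$.

Next let $G$ be general. By \eqref{G}, $|\Gamma'|\le|G''|\le\varepsilon_0\Gamma^2$. Let $\sigma$ be a primitive of $\sqrt{\varepsilon_0}\,\Gamma$. Choose $\theta\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\theta(\cdot-j)^2=1$, and put $\theta_j=\theta(\sigma-j)$. Then
$$\sum_j|\theta_j'|^2\le C\varepsilon_0\Gamma^2.$$
Pick a point $t_j$ in each nonempty interval $I_j=\{t\in I:|\sigma(t)-j|\le1\}$. Since $|d\log\Gamma/d\sigma|\le1$, we have $e^{-2}\le\Gamma/\Gamma(t_j)\le e^2$ on $I_j$. Hence $|I_j|\le C\varepsilon_0^{-1/2}/\Gamma(t_j)$. It follows that, on $I_j$, $G$ differs from its tangent at $t_j$ by at most an absolute constant.

Apply the affine case to $\theta_ju$ with this tangent, and sum over $j$. We obtain \eqref{carl} with the extra term $C\varepsilon_0\int_I\Gamma^2e^{2G}\|u\|_\tau^2dt$ on the right, where $C$ is independent of $\varepsilon_0$. This term is absorbed when $\varepsilon_0$ is small.
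\end{proof}

\section{Observability of the coupled system}

Assume \eqref{H}. If $\psi$ solves \eqref{adj}, then $u(t)=\psi(T-t)$ solves
\begin{equation}\label{fw}
Pu+bu=0,\qquad u=\Delta u=0\ \mbox{ on }\partial\Omega,
\end{equation}
where $b(x,t)=a(x,T-t)^\top$. We extend $b$ periodically in time. Thus $b_{12}$ has a fixed sign and $|b_{12}|\ge a_0$ in $\omega_0\times(0,\infty)$. The energy estimate, and maximal regularity applied to $tu$, give
\begin{equation}\label{en}
\|u(t)\|\le e^{M(t-s)}\|u(s)\|\quad(s\le t),\qquad\|u\|_{\cX(\delta,1)}\le C\delta^{-1}\|u(0)\|\quad(0<\delta<1).
\end{equation}

\begin{lemma}\label{step}
There are $K,L,C_1>0$, depending only on $\Omega,\omega_0$, such that all solutions of \eqref{fw} satisfy
$$\|u(s+K\tau^{-3})\|\le e^{-\tau}\|u(s)\|+e^{C_1\tau}\|u_1\|_{L^2(\omega_0\times(s,\,s+L\tau^{-3}\log\tau))}$$
for $s\ge0$ and $\tau\ge\tau_1(\Omega,\omega_0,M,a_0)$.
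\end{lemma}

\begin{proof}
We may take $s=0$. Set $K=D+5$, $t_1=K\tau^{-3}$ and $t_c=t_1+(\varepsilon_0\tau^3)^{-1}\operatorname{arsinh}\tau$. Then $2t_c\le L\tau^{-3}\log\tau$ for a suitable $L$. Define $G$ on $I=[0,2t_c]$ by $G(0)=0$ and
$$G'(t)=\min\big\{\tau^4,\ \tau^3\sinh(\varepsilon_0\tau^3(t_c-t))\big\}\quad(0\le t\le t_c),\qquad G(2t_c-t)=G(t).$$
Since $\cosh\le1+|\sinh|$, condition \eqref{G} holds. Moreover, $G=\tau^4t$ on $[0,t_1]$, and $G\le(K+\varepsilon_0^{-1})\tau$ on $I$.

Choose a cut-off $\theta(t)$ supported in $I'=[\tau^{-3},2t_c-\tau^{-3}]$, equal to $1$ on $[2\tau^{-3},2t_c-2\tau^{-3}]$, with $|\theta'|\le2\tau^3$. Apply \eqref{carl} to both components of $\theta u$. The term $b\theta u$ is absorbed, because $\Gamma\ge\tau^3$. We have $G+\tau\phi\le2\tau$ on the support of $\theta'$, and $G+\tau\phi\ge4\tau$ on $[t_1-\tau^{-3},t_1]$. With \eqref{en}, this gives
\begin{equation}\label{s1}
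\|u(t_1)\|^2\le Ce^{-4\tau}\|u(0)\|^2+Ce^{2(K+\varepsilon_0^{-1})\tau}\int_{I'}\|u\|^2_{H^2(\omega')}dt.
\end{equation}
Interpolation between $L^2(\omega')$ and $H^4(\omega')$ bounds the last integral by $C\tau^3\|u(0)\|\,\|u\|_{L^2(\omega'\times I')}$.

Next we remove the local term in $u_2$ by the standard argument for coupled systems \cite{dT}. Put $O=\|u_1\|_{L^2(\omega_0\times I)}$. Take a cut-off $\vartheta\ge0$ supported in $\omega_0\times(\tau^{-3}/2,2t_c)$ and equal to $1$ on $\omega'\times I'$, with bounded space derivatives and $|\vartheta_t|\le C\tau^3$. The first equation of \eqref{fw} gives
$$a_0\iint\vartheta u_2^2\le\Big|\iint\vartheta u_2(P+b_{11})u_1\Big|=\Big|\iint u_1(-\partial_t+\Delta^2+b_{11})(\vartheta u_2)\Big|\le C\tau^6O\|u(0)\|.$$
Also $O\le C\|u(0)\|$. Hence, for large $\tau$, \eqref{s1} becomes
$$\|u(t_1)\|^2\le e^{-3\tau}\|u(0)\|^2+e^{(2K+2\varepsilon_0^{-1}+1)\tau}O^{1/2}\|u(0)\|^{3/2}.$$
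Young's inequality completes the proof.
\end{proof}

\begin{proposition}\label{obs}
There are $\kappa^*,L^*>0$, depending only on $\Omega,\omega_0$, such that all solutions of \eqref{fw} satisfy
\begin{equation}\label{main}
\|u(t)\|\le\exp(\kappa^*t^{-1/3})\,\|u_1\|_{L^2(\omega_0\times(0,\,L^*t|\log t|))},\qquad0<t\le t^*(\Omega,\omega_0,M,a_0).
\end{equation}
\end{proposition}

\begin{proof}
We use a telescoping sum, as in \cite{Mi}. Put $\kappa=C_1+1$, $q=1+1/\kappa$ and $K'=K/(1-q^{-3})$. For $j\ge0$, let
$$\tau=(K'/t)^{1/3},\qquad\lambda_j=q^j\tau,\qquad s_j=K'\lambda_j^{-3}.$$
Then $s_0=t$ and $s_j-s_{j+1}=K\lambda_j^{-3}$. Apply Lemma \ref{step} with parameter $\lambda_j$ and $s=s_{j+1}$. For small $t$, all the observation intervals lie in $(0,L^*t|\log t|)$, where $L^*=L+1$. If $O$ denotes the norm on the right of \eqref{main}, we obtain
$$e^{-\kappa\lambda_j}\|u(s_j)\|\le e^{-\kappa\lambda_{j+1}}\|u(s_{j+1})\|+e^{-\lambda_j}O.$$
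Since $\sum_je^{-\lambda_j}\le1$ for small $t$, summation gives $\|u(t)\|\le e^{\kappa\tau}O$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1}{\rm(i)} and \ref{t2}{\rm(i)}]
For small $T$, the number $t=T/(2L^*|\log T|)$ satisfies $L^*t|\log t|\le T$. Then \eqref{main} and \eqref{en} give \eqref{up}, with $C_*=\kappa^*(2L^*)^{1/3}+1$. The single equation is covered by taking $a_{12}=a_{22}=0$ and $a_{21}=1$.

For fixed $T$, use \eqref{main} for small $t$ and \eqref{en} for the remaining $t$. This gives
$$\sup_{0<t\le T}\exp(-\kappa^*t^{-1/3})\|u(t)\|\le C\|u_1\|_{L^2(\omega\times(0,T))}.$$
Hence \eqref{wobs} holds, and Proposition \ref{red} applies.
\end{proof}

\section{Optimality of the cost}

After a translation, we may assume that $\overline{B_{3r}}\subset\Omega\setminus\overline\omega$, where $B_R=\{|x|<R\}$ and $0<r\le1$. Put
$$K_0=48^2,\qquad T=T(\tau)=\frac{\log\tau}{8K_0\tau^3}.$$

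\begin{proposition}\label{con}
Let $p$ be a real polynomial on $\R^{N+1}$ and let $k\in\mathbb N$. For all large $\tau$, there are real functions $q\in C_c^\infty(B_{3r}\times\R)$ and $u\in C^\infty(\overline Q)$ such that
$$Pu+\big(p(x,T-t)+q\big)u=0\ \mbox{ in }Q,\qquad u=\Delta u=0\ \mbox{ on }\Sigma,$$
and
$$\|q\|_{C^k}\le\tau^{-1},\qquad\|u\|_{L^2(\omega\times(0,T))}\le1,\qquad\|u(T)\|\ge e^{r^2\tau/4}.$$
\end{proposition}

\begin{proof}
Let $P_0=P+p(x,T-t)$ and $I=[-2T,2T]$. The size of $u$ will be governed by
$$w=1+e^f,\qquad f(x,t)=\frac\tau2(r^2-|x|^2)+\Theta(t),\qquad\Theta(t)=\tau^{1/2}e^{-K_0\tau^3t}.$$
On $\overline\Omega\times I$ we have $\tau^{1/4}\le\Theta\le\tau^{3/4}$ and $|\nabla_{x,t}f|\le\tau^4$.

The construction depends on a large integer $n$, which is chosen at the end. Constants $C$ and the lower bound for $\tau$ may depend on $n$, but the exponents denoted by $d$, $d_j$ or $d_\alpha$ never do. For a positive function $\varpi$, we write $F=\cO(\varpi)$ if, for every multi-index $\alpha$,
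$$|\partial_{x,t}^\alpha F|\le C_{\alpha}\tau^{d_\alpha}\varpi.$$
By Leibniz's rule, $\cO(\varpi_1)\cO(\varpi_2)=\cO(\varpi_1\varpi_2)$.

\medskip\noindent{\it Step 1. Packets under the envelope $e^f$.}
Fix $z_0=(x_0,t_0)\in\overline{B_{2r}}\times I$, and let $\Theta_0=\Theta(t_0)$. As $N\ge2$, there is a unit vector $e\perp x_0$. Define
$$\zeta=(K_0\tau^3\Theta_0)^{1/2},\qquad\nu=K_0\tau^3\Theta_0^{1/2},\qquad\xi=-\tau x_0+i(\tau^2|x_0|^2+\zeta)^{1/2}e.$$
Then $\zeta^2=-\Theta'(t_0)$, $\xi\cdot\xi=-\zeta$ and $|\xi|\le3\tau$, where the dot product is bilinear. Introduce
$$X=\sqrt\tau(x-x_0),\qquad s=\nu(t-t_0),\qquad E=\exp\big(f(z_0)+\xi\cdot(x-x_0)-\zeta^2(t-t_0)\big).$$
With $\mathcal D=2\sqrt\tau\,\xi\cdot\nabla_X+\tau\Delta_X$, we have $\Delta(EW)=E(\mathcal D-\zeta)W$. Consequently,
\begin{equation}\label{conj}
P_0(EW)=\nu E(\partial_s+v\cdot\nabla_X+R)W,
\end{equation}
where
$$v=-\frac{4\zeta\sqrt\tau}{\nu}\,\xi=-\frac{\xi}{12\tau},\qquad R=\nu^{-1}\big(\mathcal D^2-2\zeta\tau\Delta_X+p(x,T-t)\big).$$
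Thus $|v|\le1/4$. The operator $R$ is a sum of a fixed number of terms $X^\alpha s^j\partial_X^\beta$. Their coefficients are $O(\tau^{-1/8})$, because $\nu\ge\tau^{25/8}$ and $\zeta/\nu\le\tau^{-3/2}$.

Let $W_0=\exp(-(X-sv)\cdot(X-sv))$. For $l\in\{0,\dots,N\}$, take $\Pi_0=1$ if $l=0$ and $\Pi_0=X_l-sv_l$ otherwise. Both $W_0$ and $\Pi_0$ are annihilated by $\partial_s+v\cdot\nabla_X$. Define polynomials $\Pi_j(X,s)$ recursively by
$$(\partial_s+v\cdot\nabla_X)\Pi_{j+1}=-W_0^{-1}R(\Pi_jW_0),\qquad\Pi_{j+1}(X,0)=0.$$
For a polynomial right side $\Pi$, the solution is $\int_0^s\Pi(X-(s-s')v,s')ds'$. Hence $\Pi_j$ has degree bounded independently of $\tau,z_0$, and coefficients $O(\tau^{-j/8})$. The function $W=\sum_{j=0}^{8n}\Pi_jW_0$ satisfies
\begin{equation}\label{res}
(\partial_s+v\cdot\nabla_X+R)W=R(\Pi_{8n}W_0).
\end{equation}

We now compare $EW_0$ with $e^f$ in the ball $|(X,s)|\le2\tau^{1/16}$. There $\theta=s/\sqrt{\Theta_0}$ is $O(\tau^{-1/16})$, so
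$$\log|E|-f=\tfrac12|X|^2-\Theta_0(e^{-\theta}-1+\theta)\le\tfrac12|X|^2-\tfrac7{16}s^2.$$
Since $|v|\le1/4$, we also have $\log|W_0|\le-\frac34|X|^2+\frac5{16}s^2$. Therefore
\begin{equation}\label{env}
|EW_0|\le e^f\exp\big(-\tfrac14|X|^2-\tfrac18s^2\big).
\end{equation}
Fix a cut-off $\chi$ on $\R^{N+1}$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Set
$$U_{z_0,l}=\chi\big(\tau^{-1/16}(X,s)\big)\Re(EW).$$
The Gaussian in \eqref{env} absorbs all polynomials in $(X,s)$. Where $\chi$ is differentiated, it is smaller than every power of $\tau^{-1}$. As $|\xi|,\zeta^2,\nu\le\tau^4$, we conclude from \eqref{conj}--\eqref{env} that, uniformly in $z_0$,
\begin{equation}\label{pack}
|\partial^\alpha U_{z_0,l}|\le C_\alpha\tau^{4|\alpha|}e^f,\qquad P_0U_{z_0,l}=\tau^{-n}\cO(e^f).
\end{equation}

Write $\mathsf jU=(U,\nabla_xU)\in\R^{N+1}$. At $z_0$, the vectors $e^{-f}\mathsf jU_{z_0,l}$ are $(1,-\tau x_0)$ for $l=0$ and $(0,\sqrt\tau e_l)$ for $l\ge1$, where $e_l$ are the coordinate vectors. They form a matrix whose inverse has norm at most $C\sqrt\tau$. By \eqref{pack}, this matrix has Lipschitz constant at most $C\tau^8$. Thus, for $z\in B_{3r}\times I$,
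\begin{equation}\label{inv}
\Big|\big(e^{-f}\mathsf jU_{z_0,0},\dots,e^{-f}\mathsf jU_{z_0,N}\big)(z)^{-1}\Big|\le\tau\qquad\mbox{if }|z-z_0|\le\tau^{-9}.
\end{equation}

\medskip\noindent{\it Step 2. A random superposition.}
Let $u^0$ solve $P_0u^0=0$ in $\Omega\times I$ with hinged boundary conditions. Its value at $t=-2T$ is a fixed real function in $C_c^\infty(\Omega)$ that equals $1$ on $B_{3r}$. By parabolic regularity, each derivative of $u^0$ is bounded uniformly in $\tau$. In particular, $u^0\ge1/2$ on $B_{3r}\times I$ for large $\tau$.

Choose a $\tau^{-9}$-net $\mathcal N\subset\overline{B_{2r}}\times I$ with at most $C\tau^{9(N+1)}$ points. Put
$$U=u^0+\sum_{z_0\in\mathcal N}\sum_{l=0}^N\epsilon_{z_0,l}U_{z_0,l},$$
where the $\epsilon_{z_0,l}$ are independent and uniformly distributed in $[-1,1]$. For every choice of these coefficients,
$$U=\cO(w),\qquad P_0U=\tau^{-n}\cO(w),\qquad|U-u^0|\le\tau^{d_1}e^f,$$
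and $U=u^0$ for $|x|\ge9r/4$. We claim that
\begin{equation}\label{prob}
\mathbb P\big(|\mathsf jU(z)|\le\delta w(z)\big)\le(\tau^{d_2}\delta)^{N+1},\qquad z\in B_{3r}\times I,\quad0<\delta\le\tfrac18.
\end{equation}
If $\tau^{d_1}e^{f(z)}\le1/4$, then $U(z)\ge1/4$ and $w(z)<2$, so the event is empty. Otherwise $|x|<2r$ and $w(z)\le5\tau^{d_1}e^{f(z)}$. Take $z_0\in\mathcal N$ within distance $\tau^{-9}$ of $z$, and condition on the coefficients attached to the other points. By \eqref{inv}, the event confines $(\epsilon_{z_0,l})_l$ to a ball of radius $5\tau^{d_1+1}\delta$. This proves \eqref{prob}.

Tile $\R^{N+1}$ by closed cubes of side $\tau^{-4}$, with a vertex at the point $x=0$, $t=T$. Let $I'=[-3T/2,3T/2]$, and keep only the cubes $S$ that meet $\overline{B_{5r/2}}\times I'$. Their concentric doubles lie in the interior of $B_{3r}\times I$. Let $Z$ be the union of the boundaries of the cubes kept, and let $Z_\varrho$ be its open $\varrho$-neighborhood.

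The function $\mathsf jU/w$ has Lipschitz constant at most $\tau^{d_3}$ on $B_{3r}\times I$, for some $d_3\ge5$. Put $\varrho=\delta\tau^{-d_3}/4$. Since $Z$ has dimension $N$, it contains a $\varrho$-net with at most $\tau^5\varrho^{-N}$ points. The probability that the event in \eqref{prob} occurs at one of these points is at most
$$\tau^5(4\tau^{d_3})^N\tau^{(N+1)d_2}\,\delta.$$
This is less than $1$ for $\delta=\tau^{-d_4}$ with $d_4$ large. We can therefore fix the coefficients so that
\begin{equation}\label{jet}
|\mathsf jU|\ge\tfrac12\delta w\qquad\mbox{in }Z_\varrho.
\end{equation}
Note that $\delta$ and $\varrho$ do not depend on $n$.

\medskip\noindent{\it Step 3. Moving the error into $Z_\varrho$.}
For each cube $S$, take a cut-off $\theta_S=\cO(1)$, equal to $1$ on $S$ and supported in its double. Solve $P_0V_S=\theta_SP_0U$ in $\Omega\times I$, with zero initial and hinged boundary data. Parabolic regularity bounds each $C^j$ norm of $V_S$ by a $C^{j'}$ norm of the source, uniformly in $\tau$. Moreover, $w$ varies by a bounded factor on the double of $S$. Hence $V_S=\tau^{-n}\cO(w)$ on $S$.

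Choose $\tilde\theta_S=\cO(1)$, supported in the interior of $S$ and equal to $1$ at points of $S$ at distance at least $\varrho/2$ from $\partial S$. Put
$$V=U-\sum_S\tilde\theta_SV_S,\qquad F=P_0V.$$
Then $V-U$ and $F$ are $\tau^{-n}\cO(w)$. In $\Omega\times I'$, the function $F$ vanishes outside $\overline{Z_{\varrho/2}}$. For large $n$, \eqref{jet} gives $|\mathsf jV|\ge\delta w/4$ in $Z_\varrho$.

\medskip\noindent{\it Step 4. Making the error divisible by the solution.}
For any smooth function $c$, Leibniz's rule gives
\begin{equation}\label{alg}
P_0(cV^4)=24c|\nabla V|^4+V\mathcal R.
\end{equation}
Here $\mathcal R$ is a finite sum of products of one derivative of $c$ and three derivatives of $V$, possibly of order zero, with smooth bounded coefficients. Indeed, a term of $\Delta^2(cV^4)$ has no undifferentiated factor $V$ only when each of the four factors receives exactly one derivative.

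In $\Omega\times I'$, define
$$c=-\frac{F}{24|\nabla V|^4+V^4}\quad\mbox{in }Z_\varrho,\qquad c=0\quad\mbox{elsewhere}.$$
In $Z_\varrho$ the denominator is $\cO(w^4)$ and at least $C^{-1}\delta^4w^4$. So $c$ is smooth and $c=\tau^{-n}\cO(w^{-3})$. It follows that $cV^3$ and $\mathcal R$ are $\tau^{-n}\cO(1)$. In particular, $|cV^3|\le1/2$ for large $n$. Set
$$u=V(1+cV^3),\qquad\tilde q=\frac{cV^3-\mathcal R}{1+cV^3}=\tau^{-n}\cO(1).$$
By \eqref{alg},
$$P_0u=F+24c|\nabla V|^4+V\mathcal R=V(\mathcal R-cV^3)=-\tilde qu.$$
Let $q$ be the product of $\tilde q$ and a time cut-off of class $\cO(1)$, equal to $1$ on $[0,T]$ and supported inside $I'$. We now fix $n$ so large that $\|q\|_{C^k}\le\tau^{-1}$ and $|\mathsf j(u-U)|\le\delta w/4$.

Outside $B_{3r}$ we have $u=u^0$. This gives the boundary conditions, and $\|u\|_{L^2(\omega\times(0,T))}\le C\sqrt T\le1$. Finally, \eqref{jet} gives $|\mathsf ju(0,T)|\ge\delta w(0,T)/4$, whereas $\|u(T)\|_{C^2(\overline{B_r})}\le\tau^dw(0,T)$. On $B_r$ we have the interpolation inequality
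$$\|v\|_{C^1}\le C\|v\|_{L^2}^{2/(N+4)}\|v\|_{C^2}^{(N+2)/(N+4)}.$$
It yields $\|u(T)\|\ge\tau^{-d_5}w(0,T)\ge e^{r^2\tau/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}{\rm(ii)}]
Since $a_{12}=0$, the cost of the system is at least that of its first equation. So it suffices to treat the single equation.

Polynomials are dense in $\mathcal A$. Hence $\mathcal U$ contains all functions of $\mathcal A$ that are close enough to some polynomial $p$ in some $C^k$ norm. Every small $T$ equals $T(\tau)$ for a large $\tau$, and $\ell(T)/\tau\to(24K_0)^{1/3}<39$. Take $q,u$ from Proposition \ref{con}, and put
$$a_{11}(x,t)=p(x,t)+q(x,T-t),\qquad\psi(t)=u(T-t).$$
Then $a_{11}\in\mathcal U$, $\psi$ solves the adjoint equation, and with $c_*=r^2/160$,
\begin{equation}\label{strict}
\|\psi(0)\|>e^{c_*\ell(T)}\|\psi\|_{L^2(\omega\times(0,T))}.
\end{equation}
This proves \eqref{low}.

Let $\mathcal V_j$ be the set of $a_{11}\in\mathcal A$ for which \eqref{strict} holds for some $T<1/j$ and some adjoint solution. We have just shown that $\mathcal V_j$ is dense. It is open, because the solution with a given final datum depends continuously on the potential. By Baire's theorem, $\bigcap_j\mathcal V_j$ is the required dense $G_\delta$ set.
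\end{proof}

\section{Optimality of the followers' weight}

We now assume that $\overline{B_{3r}}\subset(\omega_1\cap O_{1,d})\setminus\overline\omega$, with $r\le1$. The time $T$ is fixed, and $c_0=r^2/160$.

\begin{lemma}\label{fam}
Let $n\ge1$. For large $\tau$ there is a linear map $\beta\mapsto u$, from $\R^n$ to the real solutions of $Pu=0$ in $Q$ with hinged boundary conditions, such that $\max_j|\beta_j|=1$ implies
$$\|u(0)\|\le\tau^N,\qquad\|u\|_{L^2(\omega\times(0,T))}\le e^{-8c_0\tau},\qquad\|u(t)\|_{L^2(B_r)}\ge e^{-2c_0\tau}\ \mbox{ for }t\le c_0\tau^{-3}.$$
\end{lemma}

\begin{proof}
Fix pairwise nonparallel unit vectors $\sigma_1,\dots,\sigma_n$. Consider the real solution on $\R^N$
$$v(x,t)=\int_{\R^N}e^{ix\cdot\xi-t|\xi|^4}\sum_{j=1}^n\beta_j\big(e^{-|\xi-\tau\sigma_j|^2/\tau}+e^{-|\xi+\tau\sigma_j|^2/\tau}\big)d\xi.$$
For $t\le\tau^{-3}$ and $|x|\ge r$, shift $\xi$ to $\xi+i\eta$, where $\eta=r\tau x/(4|x|)$. Since $\Re[((\xi+i\eta)\cdot(\xi+i\eta))^2]\ge-8|\eta|^4$, we get
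$$|\partial_x^\alpha v(x,t)|\le C\tau^{N+4}e^{-r\tau|x|/8},\qquad|\alpha|\le4.$$
For $t\ge\tau^{-3}$ we have $t|\xi|^4+|\xi\pm\tau\sigma_j|^2/(2\tau)\ge\tau/16$. The same derivatives are then bounded by $C\tau^{N+4}e^{-\tau/16}$ everywhere.

Take $\theta\in C_c^\infty(B_{2r})$ equal to $1$ on $B_r$, and let $u$ be the solution in $Q$ with $u(0)=\theta v(0)$. The preceding bounds apply to $P(\theta v)$, so Duhamel's formula gives $\|u(t)-\theta v(t)\|\le e^{-9c_0\tau}$ on $[0,T]$. The first two assertions follow.

If $|\beta_j|=1$, the sum in the integrand has modulus at least $1/2$ for $|\xi-\tau\sigma_j|\le1$. By Plancherel's theorem, $\|v(t)\|_{L^2(\R^N)}\ge C^{-1}e^{-t(\tau+1)^4}$. Together with the bound for $|x|\ge r$, this proves the third assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}{\rm(ii)}]
Define $\kappa_*$ by $2\kappa_*(2/c_0)^{1/3}=c_0$. Let $Y=\prod_iL^2(O_{i,d}\times(0,T))^2$ be the space of targets. For $u$ as in Lemma \ref{fam}, put $\psi_1(t)=u(T-t)$. Since $a_{11}=a_{12}=0$, the pair $(\psi_1,0)$ solves \eqref{adj}. Let $\gamma^i=\Lambda_i(\rho^{-1}\psi_1|_{\omega_i})$, and let $\gamma\in Y$ consist of the restrictions of $\gamma^i$ to $O_{i,d}\times(0,T)$.

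In $B_{3r}\times(0,T)$ we have $P\gamma_1^1=\rho^{-2}\psi_1$. Take a cut-off $\vartheta\ge0$ supported in $B_{2r}\times\{c_0/4<\tau^3(T-t)<2c_0\}$ and equal to $1$ on $B_r\times\{c_0/2\le\tau^3(T-t)\le c_0\}$. We test the equation against $\vartheta\psi_1$. For $\max|\beta_j|=1$, the bound on $\rho$, Lemma \ref{fam} and \eqref{en} give
$$C^{-1}\tau^{-3}e^{-5c_0\tau}\le\int_Q\vartheta\rho^{-2}\psi_1^2\,dxdt\le C\tau^{N+6}\|\gamma\|_Y.$$
So, for large $\tau$, the functions $\gamma$ form an $n$-dimensional subspace of $Y$, on which
\begin{equation}\label{small}
\|\psi_1\|_{L^2(\omega\times(0,T))}\le e^{-2c_0\tau}\|\gamma\|_Y.
\end{equation}

Suppose that \eqref{sys} is hierarchically null controllable, and take $y^0=0$. The triples $(y_d,g,k)$ that satisfy \eqref{nash} and $y(T)=0$ form a Hilbert space, which projects onto $Y$. This projection has a bounded linear right inverse, so we may choose $(g,k)$ as a bounded linear function of $y_d$. By parabolic regularity, the resulting map $y_d\mapsto y\in L^2(Q)^2$ is compact.

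Given $\varepsilon>0$, choose $n$ such that $\|y\|_{L^2(Q)}\le\varepsilon\|y_d\|_Y$ on a subspace of codimension less than $n$. This subspace contains a nonzero $\gamma$ as above, and we take $y_d=\gamma$. By \eqref{dual} and \eqref{nash},
$$\sum_{i=1}^2\frac{\alpha_i}{\mu_i}\int_{O_{i,d}\times(0,T)}(y-\gamma^i)\cdot\gamma^i\,dxdt=\int_{\omega\times(0,T)}g\psi_1\,dxdt.$$
With \eqref{small}, this gives $\|\gamma\|_Y^2\le C(\varepsilon+e^{-2c_0\tau})\|\gamma\|_Y^2$, where $C$ is independent of $\varepsilon,n,\tau$. For small $\varepsilon$ and large $\tau$, this is a contradiction.
\end{proof}

\section{Equations of higher order}

We prove Theorem \ref{t3}. In this section $P=\partial_t+(-\Delta)^m$, $\omega_0=\omega$, and $\cX$ is defined with $D(A^m)$.

\subsection{The upper bound}

Use Lemma \ref{ell} with $L_0=\cot(\pi/(3m))$. Let $z=i\xi-\beta$ with $|\beta|\le\tau^{2m}/2$, and let $\zeta_1,\dots,\zeta_m$ be the roots of $\zeta^m=-z$. A root with $|\arg\zeta_j|\le\pi/(3m)$ satisfies $|\zeta_j|^m\le2\beta\le\tau^{2m}$. Hence the lemma applies to all the roots. For $v\in D(A^m)$, the functions $v_j=\sum_{l=0}^{m-1}\zeta_j^lA^{m-1-l}v$ satisfy
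$$(A-\zeta_j)v_j=(A^m+z)v,\qquad\sum_{j=1}^m|v_j|^2=m\sum_{l=0}^{m-1}|z|^{2l/m}|A^{m-1-l}v|^2.$$
Apply \eqref{e1} to each $v_j$, and then with $\zeta=0$ to $A^{m-2}v,\dots,v$. Since $\phi\le0$, we obtain
$$\tau^3(\tau^{3m/2}+|z|)^{2-2/m}\|v\|_\tau^2\le C\|(A^m+z)v\|_\tau^2+C\tau^{4m}\|v\|^2_{H^{2m-2}(\omega')}.$$
Now put $\Gamma=\tau^{3/2}(\tau^{3m/2}+|G'|)^{1-1/m}$. We still have $|\Gamma'|\le|G''|$, so the localization in Proposition \ref{car} is unchanged. It proves \eqref{carl}, with the local term above, whenever $|G'|\le\tau^{2m}/2$ and $|G''|\le\varepsilon_0\Gamma^2$.

In the proof of Lemma \ref{step}, replace the time unit $\tau^{-3}$ by $h=2\tau^{1-2m}$. Take $G=\tau^{2m}t/2$ on $[0,Kh]$. Continue $G$ as a $C^1$ function by $G''=-\varepsilon_0\Gamma^2$ until $G'$ vanishes, at a time $t_c$, and then reflect it. Because $m\ge3$,
$$t_c\le Kh+\int_0^\infty\frac{d\beta}{\varepsilon_0\tau^3(\tau^{3m/2}+\beta)^{2-2/m}}\le C\tau^{-3m/2},\qquad G\le K\tau+\int_0^{\tau^{2m}}\frac{\beta^{2/m-1}}{\varepsilon_0\tau^3}d\beta\le C\tau.$$
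The local term is treated by interpolation between $L^2(\omega')$ and $H^{2m}(\omega')$, followed by Young's inequality. We get
$$\|u(s+Kh)\|\le e^{-\tau}\|u(s)\|+e^{C_1\tau}\|u\|_{L^2(\omega\times(s,\,s+L\tau^{-3m/2}))}.$$
The telescoping sum of Proposition \ref{obs}, with $s_j=K'\lambda_j^{1-2m}$ and $K'=2K/(1-q^{1-2m})$, yields
$$\|u(K'\tau^{1-2m})\|\le e^{\kappa\tau}\|u\|_{L^2(\omega\times(0,\,(K'+L)\tau^{-3m/2}))}.$$
Taking $T=(K'+L)\tau^{-3m/2}$ and using the energy estimate proves the upper bound.

\subsection{The lower bound}

Fix $0<\sigma<1/4$. In the proof of Proposition \ref{con}, use
$$\zeta_*=\tau^{3/2+\sigma},\qquad\nu=36m\,\tau^{3/2}\zeta_*^{m-1},\qquad\Theta(t)=-\zeta_*^mt+\tfrac12\nu^2t^2,$$
and
$$T=\frac{\zeta_*^m}{4\nu^2}=\frac{\tau^{-3m/2-\sigma(m-2)}}{(72m)^2}.$$
On $I=[-2T,2T]$ we have $\frac12\zeta_*^m\le-\Theta'\le\frac32\zeta_*^m$ and $|\Theta|\le C\tau^{2\sigma}$.

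In Step 1, take $\zeta=(-\Theta'(t_0))^{1/m}$, keep the formula for $\xi$, and replace $\zeta^2$ by $\zeta^m$ in $E$. Expanding $(\zeta-\mathcal D)^m-\zeta^m$ gives \eqref{conj} with
$$v=-2m\zeta^{m-1}\sqrt\tau\,\xi/\nu,\qquad|v|\le\tfrac14.$$
The coefficients of $R$ are now $O(\tau^{-\sigma})$, so we sum $\Pi_jW_0$ over $j\le\lceil n/\sigma\rceil$. Here $\log|E|-f=\frac12|X|^2-\frac12s^2$, and \eqref{env} holds. Each derivative in \eqref{pack} costs at most $\tau^{2m}$.

Steps 2 and 3 apply with a net $\mathcal N$ of mesh $\tau^{-4m-1}$ and cubes of side $\tau^{-2m}=o(T)$. Only the fixed powers of $\tau$ change. In Step 4, \eqref{alg} becomes
$$P_0(cV^{2m})=(-1)^m(2m)!\,c|\nabla V|^{2m}+V\mathcal R,$$
where each term of $\mathcal R$ contains $2m-1$ derivatives of $V$ as factors. We take
$$c=\frac{(-1)^{m+1}F}{(2m)!\,|\nabla V|^{2m}+V^{2m}},\qquad u=V(1+cV^{2m-1}),\qquad\tilde q=\frac{(-1)^mcV^{2m-1}-\mathcal R}{1+cV^{2m-1}}.$$
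Again $P_0u+\tilde qu=0$ and $\tilde q=\tau^{-n}\cO(1)$.

Thus Proposition \ref{con} holds for order $2m$, with the present value of $T$. Given $\vartheta<2/(3m)$, choose $\sigma$ so small that $r^2\tau/4>T^{-\vartheta}$ for large $\tau$. The proof of Theorem \ref{t1}(ii) then gives the second assertion of Theorem \ref{t3}. The last assertion follows from the upper bound, after intersecting the dense $G_\delta$ sets for a sequence $\vartheta\uparrow2/(3m)$. \qed

\end{document}
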